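# How Feature Learning Can Speed Up Easy Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Atanasov and Pehlevan proposed that feature learning cannot improve the loss exponent on targets in the reproducing kernel Hilbert space (RKHS) of the initial kernel. They tested this on power-law Fourier series on the circle. All harmonics in those series have phase zero, a property that the kernel cannot see. We show that feature learning can exploit it. For a fully trained two-layer ReLU network with readouts of one sign, a trainable output bias and any sufficiently small feature learning strength, we determine the loss up to constants at all late times. For source exponent $3/2<\beta<5/2$, well inside the RKHS, the exponent rises from its lazy value $\beta$ to exactly $4\beta/(2\beta-1)$. It returns to $\beta$ for $5/2<\beta<3$. For $2<\beta<5/2$, randomizing the phases preserves the entire lazy learning curve and removes the gain. The gain occurs although the kernel stays uniformly close to its initial value, and it persists at polynomial width. The proof uses an exact identity for the neuron density, which controls the flow while that density becomes unbounded.

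## 1 Introduction

In the lazy regime, a learning curve is determined by the eigenvalues of the neural tangent kernel (NTK) and the power of the target in each eigenmode. A source exponent $\beta$ then gives $\mathcal L(t)\asymp t^{-\beta}$. Bordelon, Atanasov and Pehlevan [1] derived from a linear model that the same data determine the exponent under feature learning:

$$\chi(\beta)=\beta\max\Big\{1,\frac{2}{1+\beta}\Big\}.$$

Their *Source Hypothesis* asserts more generally that no improvement is possible for $\beta>1$, where the target lies in the RKHS.

Their evidence includes ReLU networks fitting $\sum_k k^{-q}\cos k\theta$. This function is smooth except at $\theta=0$, where its harmonics add coherently. Random phases would spread the same roughness around the circle. A rotation-invariant kernel learns the two functions at the same speed, but a network can move its neurons toward a single point.

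**Question:** ***Can the phases of the target change the scaling exponent under feature learning, even when the task is easy for the initial kernel?***

### 1.1 Our Contributions

1. For aligned phases and $3/2<\beta<5/2$, we prove matching upper and lower bounds $\mathcal L(t)\asymp t^{-4\beta/(2\beta-1)}$. This is a counterexample to the Source Hypothesis. The exponent approaches twice its lazy value as $\beta\downarrow3/2$.
2. For $2<\beta<3$, we prove that there is no gain when the target has continuous curvature. Hence two targets with identical lazy learning curves can have different exponents under feature learning.
3. We show that the gain is compatible with an arbitrarily small change of the NTK, and that a network of width $N$ follows the new law for a time polynomial in $N$.

### 1.2 Related Works

Watanabe, Karakida and Teramae [2] proved sharp time exponents for deep linear networks. Those exponents equal $\beta$ at every depth when $\beta>1$, in agreement with [1].

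For mean field ReLU networks, Chizat and Bach [3] gave a qualitative global optimality theorem. The closest quantitative work is by Chizat, Colombo, Colombo and Fernández-Real [4], who study the same one-sign flow without the trainable bias. On the circle, their Theorem 1.7 gives local convergence at rate $t^{-(j+2)}$ when the target neuron density is positive and lies in $H^{j+1}$, for an integer $j\ge1$. For our family this requires $\beta>j+3$, and the rate is below the lazy one. Like them, we combine a dissipation inequality with a higher-order estimate. Their argument keeps the neuron density bounded, whereas in our main case it diverges, and the divergence causes the gain.

The movement of knots in univariate ReLU networks was studied in [5, 6]. Velikanov and Yarotsky [7] found that the NTK eigenvalue exponent is unchanged in the mean field regime while the parameter density remains smooth. Xu and Du [8] proved a $t^{-3}$ law for overparameterized learning of a single ReLU, which matches the limit of our exponent as $\beta\downarrow3/2$.

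The functional $\int\rho'^2/\rho^3$ used below goes back to Kanel' [9] in one-dimensional gas dynamics. We have not seen it applied to network training. Our finite width argument bounds the instability of the flow by the residual, an idea also used in [10].

## 2 Solvable ReLU Model on the Circle

Let $\mathbf x=(\cos\theta,\sin\theta)$ and let $\langle\cdot\rangle$ denote the average over neurons. The network and its loss are

$$f(\theta)=\frac1\gamma\Big(b-\big\langle a\,(\mathbf w\cdot\mathbf x)_+\big\rangle\Big),\qquad \mathcal L=\frac14\int_0^{2\pi}(f-y)^2\,d\theta .$$

All parameters follow gradient flow in the mean field scaling. At width $N$, each $(a_i,\mathbf w_i)$ has learning rate $\gamma^2N$, and $b$ has learning rate $\gamma^2$. The lazy limit is $\gamma\to0$. Except in Proposition 4, the width is infinite.

Initially $\mathbf w$ is uniform on the circle of radius $\sqrt\pi$, $a=|\mathbf w|$ and $b=1$, so that $f=0$. A centered isotropic Gaussian $\mathbf w$ with $\langle|\mathbf w|^2\rangle=\pi$ gives the same evolution of $f$.

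The targets are

$$y(\theta)=\sum_{k\ge1}k^{-q}\cos(2k\theta+\omega_k),\qquad \beta=q-\tfrac12 .$$

For $\omega_k=0$ these are the targets of [1] with the angle doubled. The doubling is needed because a two-layer network without hidden biases has no odd harmonics beyond the first.

We work on $\mathbb T=\mathbb R/\pi\mathbb Z$, identified with $[-\pi/2,\pi/2]$. Primes denote derivatives in $\theta$, dots denote derivatives in $t$, and $\|\cdot\|$ is the $L^2(\mathbb T)$ norm. Define the *curvature* of the target by

$$g=-(y+y'')=\sum_{k\ge1}(4k^2-1)k^{-q}\cos(2k\theta+\omega_k).$$

We distinguish two cases.

**(S) Singular curvature.** All $\omega_k=0$ and $3/2<\beta<5/2$. Put $\kappa=5/2-\beta\in(0,1)$. For noninteger $s>0$, the function $\sum_k k^{-s}\cos kx$ equals $\Gamma(1-s)\sin(\pi s/2)|x|^{s-1}$ plus an analytic function on $|x|<2\pi$ [11]. Taking $s=q-2$ and $s=q$ shows that $g$ is smooth away from $0$, with

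$$|\theta|^{\kappa}g(\theta)\to c>0\quad(\theta\to0),\qquad |g^{(j)}(\theta)|\lesssim|\theta|^{-\kappa-j}\quad(j=0,1,2).\tag{1}$$

**(C) Continuous curvature.** Here $2<\beta<3$ and $g$ is continuous. Put $\kappa=0$. Continuity holds for all phases when $\beta>5/2$, by absolute convergence. For independent uniform phases it holds almost surely whenever $\beta>2$. This follows from the Paley–Zygmund theorem that $\sum c_k\cos(kx+\omega_k)$ is almost surely continuous if $\sum c_k^2\log^2k<\infty$ [12].

## 3 Mean Field Dynamics of the Model

Each neuron has a *knot* $X\in\mathbb T$, where $\mathbf w\cdot\mathbf x=0$, and a mass $a|\mathbf w|$. Let $\rho(\theta,t)$ be the mass density of knots, so that $\rho(\cdot,0)=1$. The function $G=\frac12|\sin\theta|$ satisfies $G''+G=\delta_0$ and $\int G=1$. Define

$$r=\gamma(y-f)=G*\rho-b+\gamma y,\qquad J=G*r,\qquad \nu=b+\gamma g,\qquad u=\rho-\nu .$$

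Thus $\nu$ is the density that would fit the target exactly. Appendix A shows that the flow is global, that $\rho$ is positive and $C^1$ at each time, and that

$$\dot\rho=(\rho J')'-2\rho J,\qquad \dot b=\int J,\qquad J''+J=r,\qquad r''+r=u.\tag{2}$$

The rescaled loss $E=\|r\|^2=2\gamma^2\mathcal L$ obeys

$$\dot E=-2D,\qquad D=\int\rho\,(J'^2+2J^2)+\Big(\int J\Big)^2.\tag{3}$$

**The lazy limit.** On $\pi$-periodic functions the NTK is

$$\mathcal K_t(\theta_1,\theta_2)=1+\int\big[G'(\theta_1-\xi)G'(\theta_2-\xi)+2G(\theta_1-\xi)G(\theta_2-\xi)\big]\rho(\xi,t)\,d\xi .$$

At $t=0$ its eigenvalue on the $k$th harmonic is $\lambda_k=(4k^2+2)/(4k^2-1)^2\asymp k^{-2}$. For every choice of phases,

$$\mathcal L_{\rm lazy}(t)=\frac\pi4\sum_{k\ge1}k^{-2q}e^{-2\lambda_kt}\asymp t^{-\beta}.$$

So $\beta$ is the source exponent, and all our targets lie in the RKHS.

**An exact identity.** The dissipation $D$ is weighted by $\rho$. Training could therefore stall if the knots formed clumps and left gaps between them. We control this with

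$$Q(t)=\int\frac{\rho'^2}{\rho^3},\qquad Q(0)=0,$$

whose derivative is

$$\boxed{\ \dot Q=2\int\frac{\rho-\nu}{\rho}+2\int\frac{3J-4r}{\rho}+2\int J\,\frac{\rho'^2}{\rho^3}.\ }\tag{4}$$

The last two terms turn out to be of lower order. The first is very negative wherever $\rho\ll\nu$. Since $Q\ge0$, gaps cannot persist. The identity contains no derivative of $\nu$, so it remains useful when $\nu$ is singular.

## 4 Power Law Scalings from Power Law Singularities

Below, $\gamma_0>0$ depends only on the target. The constants in $\asymp$ may depend on the target and on $\gamma$.

**Theorem 1 (aligned phases).** *In case (S), for every $0<\gamma\le\gamma_0$,*

$$\boxed{\ \mathcal L(t)\asymp t^{-\frac{4\beta}{2\beta-1}}\qquad(t\ge1).\ }$$

**Theorem 2 (continuous curvature).** *In case (C), for every $0<\gamma\le\gamma_0$, we have $\limsup_{t\to\infty}t^\beta\mathcal L(t)>0$. If moreover $\beta\ge5/2$, then $\mathcal L(t)\asymp t^{-\beta}$ for $t\ge1$.*

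| Source exponent | Phases | Lazy exponent | Exponent for $0<\gamma\le\gamma_0$ |
|---|---|---|---|
| $3/2<\beta<5/2$ | aligned | $\beta$ | $4\beta/(2\beta-1)>\beta$ |
| $2<\beta<5/2$ | random | $\beta$ | at most $\beta$ |
| $5/2<\beta<3$ | arbitrary | $\beta$ | $\beta$ |

For example, at $\beta=9/4$ the aligned target has exponent $18/7$. Almost every rephasing of it has the same lazy curve and exponent at most $9/4$.

**Where the exponent comes from.** The following heuristic guides the proofs in Appendices B–D. Suppose that the singularity has been resolved down to scale $h$, so that the loss is of order $h^{2\beta}$. In a region of knot density $\rho$, details of size $h$ are learned at rate $\rho h^2$. Lazy training has $\rho=1$, which gives $h\approx t^{-1/2}$.

Under feature learning, fitting the coarser scales has already raised the density near the singularity to about $\gamma h^{-\kappa}$. Hence $h\approx t^{-1/(2-\kappa)}$ at late times, and the exponent is $2\beta/(2-\kappa)=4\beta/(2\beta-1)$. The neurons gathered to fit one scale speed up the next.

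**Acceleration with an almost constant kernel.** In [1], the exponent improves because the kernel diverges. Here the kernel hardly changes.

**Proposition 3.** *In both cases, as $\gamma\to0$,*

$$\sup_{t\ge0}\big\langle|a(t)-a(0)|^2+|\mathbf w(t)-\mathbf w(0)|^2\big\rangle\to0,\qquad \sup_{t\ge0}\|\mathcal K_t-\mathcal K_0\|_\infty\to0 .$$

**Finite width.** For even $N$, initialize $N$ equally spaced vectors $\mathbf w_i$ of length $\sqrt\pi$, with $a_i=|\mathbf w_i|$ and $b=1$. Let $\mathcal L_N$ be the loss of this network.

**Proposition 4.** *Under the assumptions of Theorem 1, there is $c>0$ such that $\mathcal L_N(t)\asymp t^{-4\beta/(2\beta-1)}$ for $1\le t\le cN^c$. The constants do not depend on $N$.*

## 5 Discussion

**The Source Hypothesis.** Membership in the RKHS does not prevent feature learning from improving the exponent. Moreover, no formula based only on the initial spectrum and the target's power spectrum can give the exponent for all ReLU tasks. By Proposition 3, a small change of the kernel does not certify the lazy exponent either.

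**Ordering of Tasks.** The exponent $4\beta/(2\beta-1)$ decreases from $3$ to $5/2$ as $\beta$ increases from $3/2$ to $5/2$. In this range, rougher targets are eventually learned faster. The proposal in [1] to rank architectures by their lazy exponents relies on $\chi$ increasing with $\beta$, and that monotonicity fails here.

**Limitations and Future Directions.** We treat depth two, population gradient flow and small fixed $\gamma$, and we report no experiments. The readouts share one sign, which must match the sign of the singularity. Initializations with both signs produce two interacting densities, a difficulty also noted in [4, Remark 1.8], and our proof does not cover them. We also leave open the aligned endpoints $\beta=3/2$ and $\beta=5/2$, and a matching upper bound on the loss for random phases with $\beta<5/2$.

Heuristically, the new law begins when $\gamma h^{-\kappa}\approx1$, at time $t\approx\gamma^{-2/\kappa}$. This can be very late, so our results need not conflict with the finite-time, depth-four experiments of [1].

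# Appendix

## A Derivation of the Mean Field Equations

The symmetry $\mathbf w\mapsto-\mathbf w$ is preserved, because $y$ is $\pi$-periodic. Hence $\langle a(\mathbf w\cdot\mathbf x)_+\rangle=G*\rho$. Each neuron descends the potential

$$\frac12\int_0^{2\pi}r\,a(\mathbf w\cdot\mathbf x)_+\,d\theta=a|\mathbf w|J(X).$$

This gives

$$\dot a=-|\mathbf w|J(X),\qquad \frac{d|\mathbf w|}{dt}=-aJ(X),\qquad |\mathbf w|\dot X=-aJ'(X),\qquad \dot b=\int r=\int J .$$

In particular $a=|\mathbf w|$ at all times. Label neurons by their initial knot $z$, and let $m(z,t)=a|\mathbf w|/\pi$. Then

$$\dot X=-J'(X),\qquad \dot m=-2J(X)m,\qquad X(z,0)=z,\qquad m(z,0)=1,$$

$$J(\theta)=\int(G*G)(\theta-X(z))\,m(z)\,dz-b+\gamma\,(G*y)(\theta).$$

Both $G*G$ and $G*y$ are $C^2$. This is therefore a locally Lipschitz ODE for $(X-z,m,b)$ in the supremum norm. The map $X(\cdot,t)$ is a $C^1$ diffeomorphism, and $\rho(X)=m/X_z$ is continuous and positive. Equations (2) and (3) follow by differentiation. The solution is global, since $\|J\|_\infty+\|J'\|_\infty\lesssim\|r\|\le\|r(0)\|$.

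Since $y\in C^1$, the functions $r'$ and $J'''$ are jointly continuous. Thus $X$ is $C^2$ in $z$ and $\rho$ is $C^1$ in $\theta$. Since $g\in L^1$, the function $J'''$ is absolutely continuous. In both cases $\nu\notin C^1$, so $E(t)>0$ for all $t$.

**Proof of (4).** Let $U(z,t)=\log\rho(X(z,t),t)=\log m-\log X_z$. Then $\dot U=(J''-2J)(X)$, and a change of variables gives $Q=\int U_z^2\,m^{-1}dz$. Therefore

$$\dot Q=2\int\frac{U_z\,(J'''-2J')(X)\,X_z}{m}\,dz+2\int J(X)\frac{U_z^2}{m}\,dz=2\int\frac{\rho'}{\rho^2}(J'''-2J')+2\int J\frac{\rho'^2}{\rho^3}.$$

Integrate the first term by parts. By (2), $J''''-2J''=u-4r+3J$, which gives (4). ∎

## B Control of the Flow for All Time

In this appendix, constants depend only on $y$. Put

$$W=\int\frac1\rho,\qquad \Theta(t)=\int_0^t\|J\|_\infty\,ds .$$

We use throughout that $\|J\|_\infty\le\|r\|_\infty$.

**Lemma 5.** *Suppose that $\gamma\le1$, $|b-1|\le1/4$ and $\|r\|\le1$. Define $\delta$ by $\|r\|=\delta^{5/2-\kappa}$. Then*

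$$\|r'\|_\infty\lesssim\delta^{1-\kappa},\qquad \|r\|_\infty\lesssim\delta^{2-\kappa}.$$

*Proof.* Since $\rho\ge0$, we have $r''\ge-|\nu|-|r|$. The integral of $|\nu|+|r|$ over any interval of length $\delta$ is $O(\delta^{1-\kappa})$. So for $0\le s\le\delta$,

$$r'(\theta-s)-C\delta^{1-\kappa}\le r'(\theta)\le r'(\theta+s)+C\delta^{1-\kappa}.$$

Average over $s$ against a smooth probability density supported in $(0,\delta)$ whose derivative has $L^2$ norm $O(\delta^{-3/2})$. After integration by parts, the averages of $r'(\theta\pm s)$ are $O(\delta^{-3/2}\|r\|)=O(\delta^{1-\kappa})$. This proves the first bound. The second follows from $\|r\|_\infty\le\delta^{-1/2}\|r\|+\delta\|r'\|_\infty$. ∎

**Lemma 6.** *For $\gamma\le\gamma_0$ and all $t$,*

$$\|r\|\le1,\qquad \|r\|_\infty\le\tfrac1{56},\qquad |b-1|\le\tfrac14,\qquad \nu\ge\tfrac12,\qquad \Theta(t)\le\tfrac1{4\pi}.$$

*Moreover, $\Theta(\infty)$ and $\int_0^\infty\sqrt D\,dt$ tend to zero as $\gamma\to0$.*

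*Proof.* Let $[0,T)$ be the maximal interval on which $\Theta<1/(4\pi)$, and work on this interval. By (2), $|b-1|\le1/4$. The curvature $g$ is bounded below and $\|r\|\le\gamma\|y\|$. Together with Lemma 5, this gives the other stated bounds when $\gamma$ is small.

In particular $\nu+4r-3J\ge1/4$, so (4) gives

$$\dot Q\le2\pi-\tfrac12W+2\|J\|_\infty Q .$$

Multiply by $e^{-2\Theta}\in[\frac12,1]$ and integrate. Since $Q\ge0$ and $Q(0)=0$,

$$\int_0^tW\,ds\le8\pi t.\tag{5}$$

By Cauchy–Schwarz, $\|J\|_\infty\le\|J\|_1+\|J'\|_1\le2\sqrt{DW}$. Also

$$E=\int r(J+J'')=\int(rJ-r'J').\tag{6}$$

Lemma 5 now gives $\delta^{5-2\kappa}\lesssim\delta^{1-\kappa}\sqrt{DW}$. By (3), this means $\frac d{dt}\delta^{-3}\gtrsim1/W$. Using (5),

$$\delta(t)^{-3}\gtrsim\int_0^t\frac{ds}{W}\ge\frac{t^2}{\int_0^tW\,ds}\gtrsim t .$$

Hence $E(t)\lesssim\min\{\gamma^2,\,t^{-(5-2\kappa)/3}\}$, and $(5-2\kappa)/3>1$.

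By (3), (5) and Cauchy–Schwarz, the integral of $\|J\|_\infty+\sqrt D$ over $[t,2t]\cap[0,T)$ is $O(\sqrt{tE(t)})$. Its integral over $[0,1]\cap[0,T)$ is $O(\gamma)$. Therefore

$$\int_0^T\big(\|J\|_\infty+\sqrt D\big)\,dt\lesssim\gamma+\sum_{j\ge0}\min\big\{\gamma2^{j/2},\,2^{-j(1-\kappa)/3}\big\}.$$

The right side does not depend on $T$ and tends to zero with $\gamma$. For small $\gamma$ we obtain $\Theta(T)\le1/(8\pi)$, which forces $T=\infty$. ∎

**Proof of Proposition 3.** We have $D=\langle\dot a^2+|\dot{\mathbf w}|^2\rangle+\dot b^2$. So the root mean square displacement is at most $\int_0^\infty\sqrt D\,dt$.

The bracket in the definition of $\mathcal K_t$ is bounded and has bounded variation in $\xi$, uniformly in $\theta_1,\theta_2$. Substitute $\rho-1=r''+r+(b-1)+\gamma g$ and integrate the term $r''$ by parts. This gives

$$\|\mathcal K_t-\mathcal K_0\|_\infty\lesssim\|r'\|_\infty+\|r\|_\infty+\Theta(\infty)+\gamma .$$

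Lemmas 5 and 6 finish the proof. ∎

## C Upper Bounds on the Loss

Fix $\gamma\le\gamma_0$. From now on constants may depend on $\gamma$. In case (C) we also require $\gamma_0\|g\|_\infty\le1/48$, so that $\frac12\le\nu\le\frac32$.

Set $\sigma=1$ in case (S) and $\sigma=2\beta-4$ in case (C). In both cases,

$$2\beta=4+\sigma-2\kappa,\qquad 0<\sigma<2-\kappa .$$

Define

$$h=\|r\|^{1/\beta}\le1,\qquad H(t)=\int_0^th^\sigma ds,\qquad \varphi(\theta)=(|\theta|+h)^\kappa .$$

Lemma 5 gives $\|r\|_\infty\lesssim h^{2-\kappa}$ in case (S) and $\|r\|_\infty\lesssim h^{4\beta/5}$ in case (C). In both cases, therefore,

$$\|r\|_\infty\lesssim h^\sigma.\tag{7}$$

### C.1 A Budget for the Density Mismatch

**Lemma 7.** *There is a function $\zeta(\theta,t)\ge0$, with $Z=\int\zeta$, such that*

$$\frac1\rho\lesssim\varphi\,(1+\zeta),\qquad \varphi|u|\lesssim\sqrt\zeta+\zeta,\tag{8}$$

$$Q(t)+\int_0^tZ\,ds\lesssim H(t).\tag{9}$$

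*In case (C), $\zeta=u^2/(\nu\rho)$.*

*Proof.* Wherever we choose $\zeta=u^2/(\nu\rho)=\rho/\nu+\nu/\rho-2$, we have

$$\frac u\nu-\frac u\rho=\zeta,\qquad \frac\nu\rho\le2+\zeta,\qquad |u|\le\nu\big(\sqrt{2\zeta}+\zeta\big).\tag{10}$$

We first establish (8) and

$$\int\frac u\rho\le-\frac Z2+Ch^\sigma.\tag{11}$$

In each case we use a regularization $\psi$ of $1/\nu$, chosen at the fixed time $t$.

*Case (S).* By (1) and Lemma 6, $\nu\asymp|\theta|^{-\kappa}$ and $|(1/\nu)^{(j)}|\lesssim|\theta|^{\kappa-j}$ for $j\le2$, uniformly in time. Let $\psi=h^\kappa$ for $|\theta|\le h/2$ and $\psi=1/\nu$ for $|\theta|\ge h$, joined by a smooth cutoff at scale $h$. Then $\psi\asymp\varphi$ and $|\psi''|\lesssim(|\theta|+h)^{\kappa-2}$. Consequently

$$\Big|\int u\psi\Big|=\Big|\int r(\psi''+\psi)\Big|\lesssim h^{\beta}h^{\kappa-3/2}=h .$$

Define

$$\zeta=\frac{u^2}{\nu\rho}\quad(|\theta|\ge h),\qquad \zeta=\frac\nu\rho+\psi\rho+\psi\nu\quad(|\theta|<h).$$

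On $|\theta|\ge h$, (8) follows from (10). On $|\theta|<h$, it follows from $\nu/\rho\le\zeta$, $\psi|u|\le\zeta$ and $1/\nu\lesssim\varphi$.

The difference $u\psi-u/\rho$ equals $\zeta$ on the first region and $\zeta-1-2\psi\nu$ on the second. Since $\int_{|\theta|<h}(1+2\psi\nu)\lesssim h$, we obtain $\int u/\rho=-Z+O(h)$. This proves (11).

*Case (C).* Take $\zeta=u^2/(\nu\rho)$ everywhere, so that (8) follows from (10). Parseval's identity gives $\|g(\cdot+s)-g\|\lesssim|s|^{\beta-2}$, and $1/\nu$ satisfies the same bound. Let $\psi$ be the mollification of $1/\nu$ at scale $h$ by a smooth probability density. Then

$$\|\psi-1/\nu\|\lesssim h^{\beta-2},\qquad \|\psi''+\psi\|\lesssim h^{\beta-4},\qquad \|\psi-1/\nu\|_\infty\le8\gamma\|g\|_\infty\le\tfrac16 .$$

Hence $|\int u\psi|\lesssim h^{2\beta-4}=h^\sigma$. By (10),

$$\int|u|\,|\psi-1/\nu|\le C\sqrt Z\,h^{\sigma/2}+\frac Z4\le\frac Z2+Ch^\sigma .$$

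Since $\int u/\rho=\int u/\nu-Z$, (11) follows.

*Conclusion.* In both cases $\nu/\rho\le2+\zeta$ everywhere, so $W\le4\pi+2Z$. By (7) and $\|r\|_\infty\le1/56$, the middle term of (4) is at most

$$14\|r\|_\infty W\le Ch^\sigma+\frac Z2 .$$

Combining this with (11) gives $\dot Q\le-Z/2+Ch^\sigma+2\|J\|_\infty Q$. Multiply by $e^{-2\Theta}$ and integrate to obtain (9). ∎

### C.2 A Dissipation Inequality

**Lemma 8.** *Suppose that $\sigma\ge1$, and put $A=1+Z/h^\sigma$. Then*

$$D\gtrsim A^{-3}h^{2\beta+2-\kappa}.$$

*Proof.* Let $p=2/(2-\kappa)$ and $n=\lceil h^{-1/p}\rceil$. Partition $\mathbb T$ at the points $\pm\frac\pi2(j/n)^p$ for $0\le j\le n$. The $j$th interval $I$ on either side has length $\ell\asymp hj^{p-1}$, and $|\theta|+h\asymp hj^p$ on it. Thus $\varphi$ is comparable on $I$ to a constant $\varphi_I$. Since $2p-2=p\kappa$,

$$\ell\gtrsim h,\qquad \ell^2\asymp h^{2-\kappa}\varphi_I.\tag{12}$$

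Write $E_I=\int_Ir^2$ and $Z_I=\int_I\zeta$. Because $\sigma\ge1$, we have $Z_I\le Ah\lesssim A\ell$. Then (8) gives

$$\int_I\frac1\rho\lesssim A\varphi_I\ell,\qquad \Big(\int_I|u|\Big)^2\lesssim\varphi_I^{-2}\,(\ell Z_I+Z_I^2)\lesssim A\varphi_I^{-2}\ell Z_I .$$

The elementary Sobolev inequality on $I$, together with $r''=u-r$ and $\ell\le\pi/2$, gives

$$\sup_I\,(r^2+r'^2)\lesssim\ell^{-3}E_I+\Big(\int_I|u|\Big)^2 .$$

Multiply this by the bound on $\int_I1/\rho$ and use (12):

$$\int_I\frac{r^2+r'^2}{\rho}\lesssim Ah^{\kappa-2}E_I+A^2h^{2-\kappa}Z_I .$$

Sum over $I$, using $E=h^{2\beta}$, $Z\le Ah^\sigma$ and $2-\kappa+\sigma=2\beta+\kappa-2$. The result is

$$\int\frac{r^2+r'^2}{\rho}\lesssim A^3h^{2\beta+\kappa-2}.$$

Finally, (6) and Cauchy–Schwarz give $h^{4\beta}=E^2\le D\int(r^2+r'^2)/\rho$. ∎

### C.3 Closing the Estimate

Assume $\sigma\ge1$, which covers case (S) and case (C) with $\beta\ge5/2$. Put $\mu=2-\kappa$ and $B=h^\sigma+Z=Ah^\sigma$. By (3) and Lemma 8,

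$$\frac d{dt}\,h^{-(\mu+3\sigma)}\gtrsim B^{-3}.$$

By (9), $\int_0^tB\,ds\lesssim H(t)$. Hölder's inequality therefore yields

$$h(t)^{-(\mu+3\sigma)}\gtrsim\int_0^tB^{-3}ds\ge\frac{t^4}{\big(\int_0^tB\,ds\big)^3}\gtrsim\frac{t^4}{H(t)^3}.$$

Since $\dot H=h^\sigma$, this can be rewritten as

$$\frac d{dt}\,H^{\frac{\mu}{\mu+3\sigma}}\lesssim t^{-\frac{4\sigma}{\mu+3\sigma}}.$$

The right side is integrable at $0$ because $\sigma<\mu$. Integrating, and then using $t\,h(t)^\sigma\le H(t)$ (as $h$ is nonincreasing), we find

$$H(t)\lesssim t^{1-\sigma/\mu},\qquad h(t)\lesssim t^{-1/\mu}.\tag{13}$$

Thus $\mathcal L(t)\lesssim t^{-2\beta/(2-\kappa)}$. This is the upper bound in Theorems 1 and 2.

## D Lower Bounds on the Loss

A small loss forces $\rho$ to reproduce fine details of $\nu$, while (9) limits how rough $\rho$ can be. It suffices to treat large $t$, since $E$ is positive and nonincreasing.

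### D.1 Singular Curvature

Let $\eta$ be a smooth probability density supported in $[1,2]$, and put $\eta_s(\theta)=s^{-1}\eta(\theta/s)$. For $s\le\pi/4$ we have $\int\nu\eta_s\asymp s^{-\kappa}$ and

$$\Big|\int u\,\eta_s\Big|=\Big|\int r(\eta_s''+\eta_s)\Big|\lesssim h^\beta s^{-5/2}=(h/s)^\beta s^{-\kappa}.$$

So there is a constant $M$ such that $\int\rho\eta_s\asymp s^{-\kappa}$ whenever $Mh\le s\le\pi/4$. By continuity, for each such $s$ some $\theta_s\in[s,2s]$ satisfies $\rho(\theta_s)^{-1/2}\asymp s^{\kappa/2}$.

Apply this with $s=Mh$ and $s=M'h$, where $M'$ is a sufficiently large constant. Both values are admissible for large $t$, since $h\to0$. The function $\rho^{-1/2}$ then changes by at least $ch^{\kappa/2}$ over an interval of length $O(h)$. By Cauchy–Schwarz,

$$Q=4\int\big((\rho^{-1/2})'\big)^2\gtrsim h^{\kappa-1}.$$

On the other hand, (9) and (13) give $Q\lesssim t^{(1-\kappa)/(2-\kappa)}$. Since $\kappa<1$, we conclude that $h\gtrsim t^{-1/(2-\kappa)}$. This completes the proof of Theorem 1. ∎

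### D.2 Continuous Curvature

We prove the following implication for every $2<\beta<3$:

$$\mathcal L(t)\lesssim t^{-\beta}\quad\Longrightarrow\quad\mathcal L(t)\gtrsim t^{-\beta}.\tag{14}$$

It rules out $\mathcal L=o(t^{-\beta})$, and together with (13) it proves Theorem 2.

Let $g_n$ be obtained from $g$ by multiplying its $k$th harmonic by $(1-|k-2n|/n)_+$. This is convolution with a modulated Fejér kernel, which has mean zero, has bounded $L^1$ norm and concentrates at the origin. Since $g$ is continuous, $\|g_n\|_\infty\to0$. The Fourier coefficients of $g$ give

$$\int\nu g_n\asymp n^{4-2\beta},\qquad \|g_n''+g_n\|\lesssim n^{4-\beta},$$

and the mean-zero primitive of $g_n$ has norm $O(n^{1-\beta})$.

Put $\bar\rho=\min\{\rho,3\}$, so that $\|\bar\rho'\|^2\le27Q$. Where $\rho>3$ we have $u\ge\rho/2$ and hence $\zeta\ge\rho/6$. Thus $\|\rho-\bar\rho\|_1\le6Z$. Testing $\nu=\bar\rho+(\rho-\bar\rho)-u$ against $g_n$ gives, at every time,

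$$1\lesssim n^{\beta-3}\sqrt Q+n^{2\beta-4}\|g_n\|_\infty Z+n^\beta\|r\|.\tag{15}$$

The hypothesis of (14) implies $H(t)\lesssim t^{3-\beta}$. By (9), there is a time $s\in[t,2t]$ with $Z(s)\lesssim t^{2-\beta}$ and $Q(s)\lesssim t^{3-\beta}$. Apply (15) at time $s$ with $n=\lceil M\sqrt t\,\rceil$, and use $\|r(s)\|\le\|r(t)\|$:

$$1\lesssim M^{\beta-3}+M^{2\beta-4}\|g_n\|_\infty+M^\beta t^{\beta/2}\|r(t)\| .$$

Choose $M$ large enough to absorb the first term, and then $t$ large enough to absorb the second. This proves (14). ∎

## E Finite Width

We prove Proposition 4. Write $\mathbf p=(a,\mathbf w)$ and mark finite width quantities with a tilde. Couple each mean field neuron to the nearest finite width neuron at initialization, and put

$$\Delta^2=\big\langle|\tilde{\mathbf p}-\mathbf p|^2\big\rangle+(\tilde b-b)^2 .$$

Then $\Delta(0)\lesssim1/N$. Both networks keep the antipodal symmetry and stay on the cone $a=|\mathbf w|$.

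For continuous $v$ on $\mathbb T$, let $P_v(\mathbf w)=|\mathbf w|(G*v)(X)$ and $\Phi_v(\mathbf p)=aP_v(\mathbf w)$. We have $|\nabla P_v|\lesssim\|v\|_\infty$ and $|\nabla^2P_v|\lesssim\|v\|_\infty/|\mathbf w|$. For $\mathbf p,\tilde{\mathbf p}$ on the cone, it follows that

$$|\nabla\Phi_v(\tilde{\mathbf p})-\nabla\Phi_v(\mathbf p)|\lesssim\|v\|_\infty|\tilde{\mathbf p}-\mathbf p|,$$

$$\big|\Phi_v(\mathbf p)-\Phi_v(\tilde{\mathbf p})-\nabla\Phi_v(\tilde{\mathbf p})\cdot(\mathbf p-\tilde{\mathbf p})\big|\lesssim\|v\|_\infty|\tilde{\mathbf p}-\mathbf p|^2 .$$

To check these, use the Hessian bound when $|\mathbf w-\tilde{\mathbf w}|\le|\tilde{\mathbf w}|/2$ and the gradient bound otherwise.

Take $v=\tilde r-r$. The dynamics are $\dot{\mathbf p}=-\nabla\Phi_r(\mathbf p)$ and $\dot b=\int r$, and likewise with tildes. Split

$$\nabla\Phi_{\tilde r}(\tilde{\mathbf p})-\nabla\Phi_r(\mathbf p)=\nabla\Phi_v(\tilde{\mathbf p})+\big(\nabla\Phi_r(\tilde{\mathbf p})-\nabla\Phi_r(\mathbf p)\big).$$

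Since $\langle\Phi_v(\tilde{\mathbf p})-\Phi_v(\mathbf p)\rangle=\int v\,(v+\tilde b-b)$, the bias terms cancel, and the two estimates above give

$$\frac12\frac{d}{dt}\Delta^2\le-\|v\|^2+C\big(\|r\|_\infty+\|v\|_\infty\big)\Delta^2 .$$

By Lemma 6, $\langle|\mathbf w|^2\rangle$ is bounded, so $\|v\|_\infty\lesssim\Delta+\Delta^2$. By Lemma 5 and (13), $\|r\|_\infty\lesssim h^{2-\kappa}\lesssim(1+t)^{-1}$. As long as $\Delta\le(1+t)^{-1}$, Grönwall's inequality therefore gives

$$\Delta(t)\lesssim N^{-1}(1+t)^{C}.$$

Choose $c$ small enough. Then, for $t\le cN^c$, this bound keeps $\Delta$ below $\frac12(1+t)^{-1}$. By the lower bound in Theorem 1, it also gives $\|v\|\le\frac12\|r\|$. Hence $\mathcal L_N(t)\asymp\mathcal L(t)$ throughout this range. ∎
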